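\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\VC}{\mathrm{VC}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Regret Bounds for Confounding-Robust Policy Learning:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the $\sqrt{\VC(\Pi_n)/n}$ regret bounds of Jin, Xu, Zheng and Zhou for policy learning under the marginal sensitivity model. Beyond basic calculus and probability, it uses only Sauer's lemma. Covering numbers and chaining are replaced by a short argument that discards observations at random, rescales the rest, and bounds the change by a Taylor expansion. The proof covers both robust criteria, randomized policies, growing policy classes and outcomes with two moments. It needs no growth condition on the VC dimension and gives the explicit leading constant $12$. The original statement requires one correction: the bound on \emph{expected} regret can fail when fitted propensity scores are allowed to approach zero or one. We give a counterexample, prove the bound in expectation when the fitted scores are truncated, and prove it in probability under the original assumptions.

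\medskip
\noindent\textit{JEL codes}: C14, C21, C44

\noindent\textit{Keywords}: Policy Learning, Sensitivity Analysis, VC Dimension, Lindeberg Method
\end{abstract}

\section{Introduction}

An agency that assigns job training using past records faces a familiar difficulty. Earlier participants chose to enroll, possibly for reasons that the records omit and that also affect earnings. The data then give only a range of possible values for the welfare of each assignment rule. A cautious agency can rank rules by the lower end of that range.

\citet{jin2025}, hereafter JXZZ, develop this approach under the marginal sensitivity model (MSM) of \citet{tan2006}. They maximize a cross-fitted estimate of worst-case welfare, or of worst-case improvement, over a policy class $\Pi_n$. Their main result, Theorem~4.1, bounds the regret of the learned policy by $O(\sqrt{\VC(\Pi_n)/n})$, even when the nuisance functions are estimated only at rate $o(n^{-1/4})$.

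Their proof has three layers. The criteria are identified through the compatibility theory of \citet{dorn2023}. The estimated criterion is coupled to an oracle criterion through a five-term expansion and an inequality of \citet{athey2021}. The oracle criterion is then controlled by the covering theorem for VC-subgraph classes and by chaining in an Orlicz norm. We give a proof that uses none of these results.

\subsection{Main Contributions}

The main simplification is the proof of the maximal inequality, Lemma~\ref{lem:max}. A sum with about $v$ terms is easy to bound uniformly over policies: the triangle inequality gives $\sqrt v$ times its Euclidean size. We reduce a longer sum to this case by repeatedly deleting terms at random and rescaling the survivors to preserve the variance. For a class of VC dimension $v$, Sauer's lemma and Taylor's formula bound the cost of each round, and the costs add up to $O(\sqrt v)$. A sum over scales remains, but no metric on policies, net, packing bound or sub-Gaussian estimate is needed. The inequality is classical; we are not aware of an earlier proof along these lines.

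The other two layers reduce to direct computations. For identification, we write down one binary confounder that is worst-case for both arms. For nuisance estimation, an error of order $o(\sqrt{\VC(\Pi_n)/n})$ suffices, and this follows from two identities for the score and the same maximal inequality.

Theorem~\ref{thm:main} states the resulting bounds. Proposition~\ref{prop:counter} shows that the expectation form of the theorem of JXZZ is false if read with no further restriction on the fitted propensity scores. This is the only point at which we add a hypothesis.

\subsection{Related Literature}

Regret bounds for VC policy classes under unconfoundedness are due to \citet{kitagawa2018} and \citet{athey2021}. \citet{kallus2021} study policy learning under the MSM, and \citet{hess2025} combine sharp bounds with efficient scores, with learning guarantees for bounded outcomes.

Section~\ref{sec:id} contains short proofs of known facts. The sharp bounds and their simultaneous attainability are due to \citet{dorn2023}. Our binary confounder is the extremal case of their construction, checked directly. The likelihood-ratio argument, the compact form of the score and the second-order nature of its bias come from \citet{dorn2024}, who build on \citet{rockafellar2000}; see \citet{oprescu2023} for conditional versions. Separating bias from sampling error conditionally on the training folds is standard \citep{chernozhukov2018,foster2023}, and \citet{zhangluo2026} recently used it for another partially identified policy problem.

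Combining these works already shortens the proof of JXZZ, and is the simplest earlier route we know. That route still rests on the uniform covering theorem and the entropy integral \citep[see][]{dudley1978}, in the form of Theorems~2.6.7 and~2.14.1 of \citet{vaart2023}. The recent explicit treatment in \citet{zhang2026} also uses packing and chaining. \citet{baraud2016} avoids entropy but retains a logarithmic factor.

The tools in our proof of Lemma~\ref{lem:max} have their own history. Lindeberg replacement applied to a smoothed maximum appears in \citet{chatterjee2005} and \citet{chernozhukov2013}. \citet{dembo2017} compare sparse and dense random optimization problems with matching variances. Repeated random deletion of coordinates is used by \citet{talagrand1990} to embed subspaces of $L_1$.

\section{Problem Statement and Preliminaries}

The data are i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z=(X,Y,A)\sim P$, with covariates $X\in\mathcal X$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. Write $e_a(x)=\PP(A=a\mid X=x)$ and $e=e_1$. A policy is a measurable map $\pi:\mathcal X\to[0,1]$. As usual, suprema and maximizers over policy classes are assumed measurable.

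\subsection{The Marginal Sensitivity Model}

Fix $\Lambda\ge1$. Let $\mathcal P(\Lambda)$ be the set of laws $Q$ of $(X,Y(0),Y(1),A,U)$, with $U$ an unobserved vector, under which $Z\sim P$, the pair $(Y(0),Y(1))$ is independent of $A$ given $(X,U)$, and
\begin{equation}\label{eq:msm}
\Lambda^{-1}\le \frac{Q(A=1\mid X,U)}{Q(A=0\mid X,U)}\Big/\frac{e_1(X)}{e_0(X)}\le\Lambda\quad\text{a.s.}
\end{equation}

\begin{assumption}\label{as:model}
The true law belongs to $\mathcal P(\Lambda)$, $\E Y^2<\infty$, and $\kappa\le e\le1-\kappa$ for some $\kappa\in(0,1/2)$.
\end{assumption}

\subsection{Policy Learning under the MSM}

The two criteria are worst-case welfare and worst-case improvement:
\begin{align*}
W(\pi)&=\inf_{Q\in\mathcal P(\Lambda)}\E_Q\big[\pi(X)Y(1)+(1-\pi(X))Y(0)\big],\\
\Delta(\pi)&=\inf_{Q\in\mathcal P(\Lambda)}\E_Q\big[\pi(X)(Y(1)-Y(0))\big].
\end{align*}
For $V\in\{W,\Delta\}$, the regret relative to $\Pi_n$ is $\Reg_V(\pi)=\sup_{\pi'\in\Pi_n}V(\pi')-V(\pi)$.

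\section{Identification}\label{sec:id}

This section expresses each criterion as an affine function of the policy. Let $F(\cdot\mid x,a)$ be the distribution function of $Y$ given $X=x$, $A=a$. Let $q_a^\pm(x)$ be its quantiles at the levels $\alpha^+=\Lambda/(1+\Lambda)$ and $\alpha^-=1/(1+\Lambda)$.

\begin{assumption}\label{as:density}
Every $F(\cdot\mid x,a)$ has a density bounded by a constant $M$, and $\E|q_a^\pm(X)|^2<\infty$.
\end{assumption}

\subsection{Identification of Robust Criteria}

With the convention $\sgn(0)=1$, define
\begin{align*}
h^\pm(y,q)&=q+\Lambda^{\pm\sgn(y-q)}(y-q),\\
m_a^\pm(x)&=\E\big[h^\pm(Y,q_a^\pm(x))\mid X=x,A=a\big],\\
\mu_a^\pm(x)&=e_a(x)\,\E[Y\mid X=x,A=a]+(1-e_a(x))\,m_a^\pm(x).
\end{align*}

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{as:model} and~\ref{as:density}, every policy $\pi$ satisfies
\[
W(\pi)=\E\big[\pi(X)\mu_1^-(X)+(1-\pi(X))\mu_0^-(X)\big],\qquad
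\Delta(\pi)=\E\big[\pi(X)(\mu_1^-(X)-\mu_0^+(X))\big].
\]
\end{theorem}

\subsection{Doubly Robust Scores}

Fix an arm $a$ and a sign. Put $I=\one\{A=a\}$ and $r_a=(1-e_a)/e_a$. The score is
\begin{equation}\label{eq:score}
\phi_a^\pm(Z)=IY+(1-I)\,m_a^\pm(X)+I\,r_a(X)\big[h^\pm(Y,q_a^\pm(X))-m_a^\pm(X)\big].
\end{equation}

\begin{remark}\label{rem:same}
This is the score of JXZZ. Checking the cases $y<q$ and $y\ge q$ gives
\begin{equation}\label{eq:slope}
1-\Lambda^{\pm\sgn(y-q)}=\mp(\Lambda-\Lambda^{-1})\big(\alpha^\pm-\one\{y<q\}\big).
\end{equation}
At $y=Y$ and $q=q_a^\pm(X)$ the right side has mean zero given $X$ and $A=a$. Hence
\begin{equation}\label{eq:m}
m_a^\pm(x)=\Lambda^{\mp1}\rho_1^\pm(x,a)+\Lambda^{\pm1}\rho_0^\pm(x,a),
\end{equation}
where $\rho_1^\pm$ and $\rho_0^\pm$ are the conditional means of $Y\one\{Y<q_a^\pm(x)\}$ and $Y\one\{Y>q_a^\pm(x)\}$. Substituting \eqref{eq:slope}, \eqref{eq:m} and $1-I-Ir_a=-(I-e_a)/e_a$ into \eqref{eq:score} yields the formulas in their Section~3.2. The substitution is algebraic, so it also applies to estimated nuisance functions.
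\end{remark}

In the next result we suppress the arm and the sign.

\begin{proposition}\label{prop:score}
Suppose Assumptions~\ref{as:model} and~\ref{as:density} hold, and let $0<\delta\le\kappa$. Let $\tilde\phi$ be \eqref{eq:score} computed from fixed functions $\tilde e,\tilde q,\tilde m$ with $\delta\le\tilde e\le1-\delta$. Put $d=|\tilde e-e|+|\tilde q-q|+|\tilde m-m|$ and $L=I\,|h(Y,q(X))-m(X)|$. Then $\phi$ and $L$ are square integrable, and for a constant $C=C(\Lambda,M,\delta)$,
\begin{align}
\big|\E[\tilde\phi\mid X]-\mu(X)\big|&\le C\,d(X)^2,\label{eq:bias}\\
|\tilde\phi-\phi|&\le C\,d(X)+C\,|\tilde e(X)-e(X)|\,L.\label{eq:cont}
\end{align}
\end{proposition}

Define $\Gamma_W=\phi_1^--\phi_0^-$, $\Gamma_\Delta=\phi_1^--\phi_0^+$ and $\sigma_V^2=\E\Gamma_V^2$. Theorem~\ref{thm:id} and the case $d=0$ of \eqref{eq:bias} give, for both criteria,
\begin{equation}\label{eq:affine}
V(\pi)=V(0)+\E[\pi(X)\Gamma_V(Z)].
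\end{equation}

\section{Algorithm and Performance Guarantees}

\subsection{Algorithm}

Split the sample into a fixed number $K\ge2$ of evenly sized folds $\mathcal I_1,\dots,\mathcal I_K$. For each $k$, fit $e$, $q^\pm$, $\rho_0^\pm$ and $\rho_1^\pm$ on the observations outside $\mathcal I_k$. Inserting the fits into \eqref{eq:m} and \eqref{eq:score} gives $\hat\Gamma_V^{-k}$. The learned policy is
\[
\hat\pi_V\in\argmax_{\pi\in\Pi_n}\ \frac1n\sum_{k=1}^K\sum_{i\in\mathcal I_k}\pi(X_i)\,\hat\Gamma_V^{-k}(Z_i).
\]
Up to a term that does not depend on $\pi$, these are the objectives of Algorithms~1 and~2 of JXZZ.

\subsection{Assumptions about the Policy Class}

\begin{assumption}\label{as:vc}
The subgraphs $\{(x,t):t<\pi(x)\}$, $\pi\in\Pi_n$, have VC dimension $v=\VC(\Pi_n)$ with $1\le v<\infty$.
\end{assumption}

For $\mathcal F\subseteq\{0,1\}^N$, let $\mathcal F|_S$ be the set of restrictions of its members to the coordinates in $S$. The VC dimension of $\mathcal F$ is the largest size of a set $S$ with $\mathcal F|_S=\{0,1\}^S$. The one result we quote is the lemma of \citet{sauer1972}: if $\mathcal F$ has VC dimension at most $v$, then for every $S$,
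\begin{equation}\label{eq:sauer}
\big|\mathcal F|_S\big|\le\#\{J\subseteq S:|J|\le v\}.
\end{equation}

\begin{lemma}\label{lem:max}
(1) Let $\mathcal F\subseteq\{0,1\}^N$ be nonempty with VC dimension at most $v$, where $v\ge1$. For independent uniform signs $\varepsilon_i$ and every $c\in\mathbb R^N$,
\[
\E\max_{f\in\mathcal F}\sum_{i=1}^N\varepsilon_ic_if_i\le6\sqrt v\,\|c\|_2.
\]
(2) Under Assumption~\ref{as:vc}, for every $N$ and every $g\in L^2(P)$,
\[
\E\sup_{\pi\in\Pi_n}\sum_{i=1}^N\big(\pi(X_i)g(Z_i)-\E[\pi(X)g(Z)]\big)\le12\sqrt{vN}\,\|g\|_{L^2(P)}.
\]
\end{lemma}

\subsection{Nuisance Estimators}

\begin{assumption}\label{as:rate}
For each fold, the fits of $e$, $q^\pm$, $\rho_0^\pm$ and $\rho_1^\pm$ have mean squared error $o(n^{-1/2})$. The mean is over the training data and an independent test point $(X,A)$.
\end{assumption}

Assumptions~\ref{as:model}, \ref{as:density}, \ref{as:vc} and~\ref{as:rate} all follow from those of JXZZ. They also require a positive density, $\VC(\Pi_n)\le n^\zeta$ for some $\zeta<1/2$, and uniform consistency in probability of every fit.

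For $0<\delta\le\kappa$, define the event
\[
G_n(\delta)=\big\{\delta\le\hat e^{-k}(X_i)\le1-\delta\ \text{ for all }k\text{ and all }i\in\mathcal I_k\big\}.
\]
Truncating the fitted propensity scores to $[\delta,1-\delta]$ makes this event certain. It moves the fits toward the truth, so it preserves every assumption above. JXZZ truncate their fits in their Head Start application.

\subsection{Asymptotic Regret Bounds}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model}, \ref{as:density}, \ref{as:vc} and~\ref{as:rate}, for $V\in\{W,\Delta\}$ and each fixed $\delta\in(0,\kappa]$,
\begin{equation}\label{eq:main}
\E\big[\Reg_V(\hat\pi_V)\,\one_{G_n(\delta)}\big]\le\big(12\,\sigma_V+o(1)\big)\sqrt{\VC(\Pi_n)/n}.
\end{equation}
In particular:
\begin{enumerate}
\item[(1)] If the fitted propensity scores are bounded away from $0$ and $1$, then
\[
\E[\Reg_V(\hat\pi_V)]=O\big(\sqrt{\VC(\Pi_n)/n}\big).
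\]
The same holds whenever $\PP(G_n(\delta)^c)=O(\sqrt{\VC(\Pi_n)/n})$ for some $\delta$.
\item[(2)] If $\sup_x|\hat e^{-k}(x)-e(x)|\to0$ in probability for each $k$, as JXZZ assume, then
\[
\Reg_V(\hat\pi_V)=O_P\big(\sqrt{\VC(\Pi_n)/n}\big).
\]
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:main} also gives the refinement discussed after Theorem~4.1 of JXZZ: the leading term is a universal multiple of $\sigma_V$ and does not depend on the nuisance estimators.

Consistency in probability makes $\PP(G_n(\kappa/2)^c)$ tend to zero, but at no particular rate. Some extra condition is therefore unavoidable in part~(1).

\begin{proposition}\label{prop:counter}
There are a distribution, a class of two policies, and nuisance estimators satisfying all the assumptions of Theorem~4.1 of JXZZ, such that for both criteria
\[
\liminf_{n\to\infty}\ (\log n)\,\E[\Reg_V(\hat\pi_V)]>0.
\]
\end{proposition}

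\section{Concluding Remarks}

The regret bounds follow from a binary worst-case confounder, two identities for the score, and random deletion of observations. The last ingredient does not involve the MSM. It applies to any criterion of the form \eqref{eq:affine} whose estimated score is consistent in mean square and has conditional bias $o(n^{-1/2})$ in mean. We have not optimized the constants, and the best constant in Lemma~\ref{lem:max} is a natural question for further work.

\appendix
\section{Proofs for Results in the Main Text}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
We work conditionally on $X=x$ and omit $x$.

\medskip\noindent\textbf{Step 1. Lower bound.}
Let $Q\in\mathcal P(\Lambda)$. By Bayes' rule, \eqref{eq:msm} says exactly that the law of $U$ given $A=1-a$ has a density $w_a\in[\Lambda^{-1},\Lambda]$ with respect to its law given $A=a$. The law of $Y(a)$ given $U$ is the same in both arms. Since $wt\ge\Lambda^{-\sgn(t)}t$ for all real $t$ and all $w\in[\Lambda^{-1},\Lambda]$,
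\begin{equation}\label{eq:lower}
\E_Q[Y(a)\mid A=1-a]=q_a^-+\E_Q\big[w_a(U)(Y-q_a^-)\mid A=a\big]\ge m_a^-.
\end{equation}
Thus $\E_Q[Y(a)\mid X]\ge\mu_a^-(X)$. The same change of measure shows that $Y(a)$ is integrable, with unconditional absolute mean at most $\Lambda\E|Y|/\kappa$.

\medskip\noindent\textbf{Step 2. Attainment.}
Draw $Z\sim P$. Set $U=A$ if $Y\ge q_A^-$, and $U=1-A$ otherwise. In either arm, $U=A$ with probability $\Lambda/(1+\Lambda)$. So $w_a(a)=\Lambda^{-1}$ and $w_a(1-a)=\Lambda$, which gives \eqref{eq:msm}.

Let $P_{a,u}$ be the law of $Y$ given $A=a$, $U=u$. Set $Y(A)=Y$ and, given $Z$, draw $Y(1-A)$ from $P_{1-A,U}$. Given $(U,A)$, the pair $(Y(0),Y(1))$ has law $P_{0,U}\otimes P_{1,U}$, which does not involve $A$. We have therefore built a law in $\mathcal P(\Lambda)$. On $\{A=a\}$ it has $w_a(U)=\Lambda^{-\sgn(Y-q_a^-)}$, so \eqref{eq:lower} is an equality for both arms. Weighting by $\pi(X)$ and $1-\pi(X)$ and integrating proves the formula for $W$.

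\medskip\noindent\textbf{Step 3. The improvement criterion.}
Changing the sign of $Y(0)$ maps $\mathcal P(\Lambda)$ bijectively onto the corresponding set for the outcome $(2A-1)Y$. In the control arm, $-q_0^+$ is an $\alpha^-$-quantile of this outcome, and $h^-(-y,-q)=-h^+(y,q)$. Steps~1 and~2 hold for any choice of $\alpha^-$-quantile. They show that $\mu_1^-$ and $-\mu_0^+$ are lower bounds for the conditional means of $Y(1)$ and $-Y(0)$, attained by a single law. Weighting both by $\pi(X)$ proves the formula for $\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

\begin{proof}
Square integrability follows from $|h(y,q)|\le|q|+\Lambda|y-q|$, Jensen's inequality and $e\ge\kappa$.

Fix $x$ and let $H(t)=\E[h(Y,t)\mid X=x,A=a]$, so that $H(q)=m$. The map $t\mapsto h(y,t)$ is $\Lambda$-Lipschitz, with slope given by \eqref{eq:slope}. Hence
\[
|H'(t)|=(\Lambda-\Lambda^{-1})\,\big|F(t\mid x,a)-F(q\mid x,a)\big|\le\Lambda M|t-q|,
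\]
and $|H(\tilde q)-H(q)|\le\Lambda M(\tilde q-q)^2/2$. Write $\tilde r=(1-\tilde e)/\tilde e$. From \eqref{eq:score} and $1-e=er$,
\begin{align*}
\E[\tilde\phi\mid X=x]-\mu&=e(r-\tilde r)(\tilde m-m)+e\tilde r\,[H(\tilde q)-H(q)],\\
\tilde\phi-\phi&=(1-I-I\tilde r)(\tilde m-m)+I\tilde r\,[h(Y,\tilde q)-h(Y,q)]+I(\tilde r-r)[h(Y,q)-m].
\end{align*}
As $\tilde r\le1/\delta$ and $|\tilde r-r|\le|\tilde e-e|/\delta^2$, these identities give \eqref{eq:bias} and \eqref{eq:cont}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}

\begin{proof}
\textbf{Step 1. Random deletion.}
For part~(1), drop the coordinates with $c_i=0$ and normalize $\|c\|_2=1$. Let $\omega_i$ be independent uniform variables on $[0,1]$, independent of the signs. For $t\ge v$, set
\[
p_i(t)=\min\{1,tc_i^2\},\qquad
\xi_i^t=\frac{\varepsilon_ic_i\,\one\{\omega_i\le p_i(t)\}}{\sqrt{p_i(t)}},\qquad
R(t)=\E\max_{f\in\mathcal F}\langle\xi^t,f\rangle.
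\]
For large $t$ nothing is deleted, and $R(t)$ is the quantity to be bounded. At the other end,
\[
R(v)\le\sum_i\E|\xi_i^v|=\sum_i|c_i|\sqrt{p_i(v)}\le\sqrt v.
\]

\medskip\noindent\textbf{Step 2. The cost of one round.}
We claim that for $v\le s\le t$ and $\beta>0$,
\begin{equation}\label{eq:round}
R(t)-R(s)\le\frac{v\,(1+\log(t/v))}{\beta}+\frac{\beta^3}{96\,s}.
\end{equation}
Both $\xi^t$ and $\xi^s$ vanish outside $S=\{i:\omega_i\le p_i(t)\}$. For $z$ supported on $S$, the function
\[
\Phi(z)=\frac1\beta\log\sum_{f\in\mathcal F|_S}\exp\big(\beta\langle z,f\rangle\big)
\]
exceeds $\max_f\langle z,f\rangle$ by an amount between $0$ and $\beta^{-1}\log\big|\mathcal F|_S\big|$. By \eqref{eq:sauer} and $\sum_ip_i(t)\le t$,
\[
\E\big|\mathcal F|_S\big|\le\sum_{|J|\le v}\ \prod_{i\in J}p_i(t)\le\sum_{k=0}^v\frac{t^k}{k!}\le(t/v)^v\exp(v).
\]
By Jensen's inequality, replacing the maximum with $\Phi$ therefore costs at most the first term of \eqref{eq:round}.

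Now condition on $S$. The pairs $(\xi_i^t,\xi_i^s)$, $i\in S$, remain independent. Both members of a pair are symmetric with second moment $c_i^2/p_i(t)$, because $\xi_i^s\ne0$ with conditional probability $p_i(s)/p_i(t)$. So their first three moments agree. In one coordinate, $\Phi$ has the form $\beta^{-1}\log(B_0+B_1\exp(\beta z_i))$ with $B_0,B_1\ge0$. Its derivative $\theta\in[0,1]$ satisfies $\theta'=\beta\theta(1-\theta)$, so
\[
|\partial_i^4\Phi|=\beta^3\,\theta(1-\theta)\,\big|1-6\theta(1-\theta)\big|\le\beta^3/8.
\]
Replace $\xi_i^t$ by $\xi_i^s$, one coordinate at a time. If $p_i(s)=1$, nothing changes. Otherwise $p_i(s)=sc_i^2$, and we expand $\Phi$ around $z_i=0$. The terms of order at most three cancel in conditional expectation. After averaging over $S$, the change is at most
\[
\frac{\beta^3}{8\cdot4!}\,\E\big[(\xi_i^t)^4+(\xi_i^s)^4\big]
=\frac{\beta^3}{192}\Big(\frac{c_i^4}{p_i(t)}+\frac{c_i^4}{p_i(s)}\Big)\le\frac{\beta^3c_i^2}{96\,s}.
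\]
Summing over $i$ gives the second term of \eqref{eq:round}.

\medskip\noindent\textbf{Step 3. Summation.}
Apply \eqref{eq:round} with $t=16^jv$, $s=t/16$ and $\beta=2^{j+1}\sqrt v$. For every $\ell\ge1$,
\[
\frac{R(16^\ell v)}{\sqrt v}\le1+\sum_{j\ge1}2^{-j}\Big(\frac12+j\log4+\frac43\Big)=\frac{17}6+2\log4<6.
\]
Taking $\ell$ large proves part~(1).

\medskip\noindent\textbf{Step 4. Passage to policies.}
In part~(2), replace each mean by $\pi(X_i')g(Z_i')$, where the $Z_i'$ form an independent copy of the sample. By Jensen's inequality this can only increase the left side. Swapping $Z_i$ and $Z_i'$ at random then bounds it by $2\,\E\sup_\pi\sum_i\varepsilon_ig(Z_i)\pi(X_i)$.

Let $T_i$ be further independent uniform variables on $[0,1]$, so that $\pi(X_i)=\PP(T_i<\pi(X_i)\mid X_i)$. Jensen's inequality lets us replace $\pi(X_i)$ by $\one\{T_i<\pi(X_i)\}$. Given all $(Z_i,T_i)$, these binary vectors have VC dimension at most $v$. Part~(1) yields the bound
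\[
12\sqrt v\ \E\Big(\sum_ig(Z_i)^2\Big)^{1/2}\le12\sqrt{vN}\,\|g\|_{L^2(P)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We omit the subscript $V$. The symbol $P$ denotes integration over a fresh $Z$, with the fitted functions held fixed.

\medskip\noindent\textbf{Step 1. The score error.}
Let $\tilde\Gamma_k$ be $\hat\Gamma^{-k}$ with its propensity score truncated to $[\delta,1-\delta]$, and let $g_k=\tilde\Gamma_k-\Gamma$. Apply Proposition~\ref{prop:score} given the training data. By Assumption~\ref{as:rate}, \eqref{eq:m} and $e_a\ge\kappa$, we have $\E\,d(X)^2=o(n^{-1/2})$ in each arm. Therefore
\[
b_n:=\max_k\E\sup_\pi|P(\pi g_k)|=o(n^{-1/2}),\qquad s_n^2:=\max_k\E\,Pg_k^2\to0.
\]
The first claim follows from \eqref{eq:bias}. The second follows from \eqref{eq:cont} and dominated convergence, since $L$ is square integrable and $|\tilde e(X)-e(X)|\le1$ tends to zero in probability.

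\medskip\noindent\textbf{Step 2. The criterion error.}
Write $\nu_J(f)=n^{-1}\sum_{i\in J}(f(Z_i)-Pf)$. Then
\begin{align*}
D(\pi)&:=\frac1n\sum_k\sum_{i\in\mathcal I_k}\pi(X_i)\tilde\Gamma_k(Z_i)-P(\pi\Gamma)\\
&=\nu_{\{1,\dots,n\}}(\pi\Gamma)+\sum_k\nu_{\mathcal I_k}(\pi g_k)+\sum_k\frac{|\mathcal I_k|}{n}P(\pi g_k).
\end{align*}
Apply Lemma~\ref{lem:max}(2) to the first term, and to the $k$th term of the second sum conditionally on the observations outside $\mathcal I_k$. For a fixed policy $\pi_0$, all of these terms have mean zero. Hence
\[
\E\Big[\sup_{\pi\in\Pi_n}D(\pi)-D(\pi_0)\Big]\le12\,(\sigma+Ks_n)\sqrt{v/n}+2b_n.
\]

\medskip\noindent\textbf{Step 3. The regret.}
Take $\pi_0\in\Pi_n$. On $G_n(\delta)$ truncation leaves the objective unchanged, so \eqref{eq:affine} and the definition of $\hat\pi$ give
\[
V(\pi_0)-V(\hat\pi)\le D(\hat\pi)-D(\pi_0)\le\sup_{\pi\in\Pi_n}D(\pi)-D(\pi_0).
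\]
The last expression is nonnegative on the whole sample space. Multiply by $\one_{G_n(\delta)}$, take expectations, and let $V(\pi_0)$ approach $\sup_{\Pi_n}V$. This proves \eqref{eq:main}.

By \eqref{eq:affine}, regret never exceeds $\E|\Gamma|\le\sigma$. The complement of $G_n(\delta)$ thus adds at most $\sigma\,\PP(G_n(\delta)^c)$ to the expected regret, which gives part~(1). In part~(2), $\PP(G_n(\kappa/2))\to1$, and the claim follows from \eqref{eq:main} by Markov's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Take $\Lambda=1$ and $K=2$, with $1\in\mathcal I_1$. Let $\Pi_n$ consist of the constant policies $0$ and $1$. Let $X$, $A$ and $\eta$ be independent and uniform on $[0,1]$, $\{0,1\}$ and $[-1,1]$, and set $Y(a)=a+\eta$. The policy $0$ has regret $1$ under both criteria. Use the true $q^\pm$ and $\rho^\pm$ as their own estimates, so that both estimated scores equal
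\[
1+\frac{A\eta}{\hat e(X)}-\frac{(1-A)\eta}{1-\hat e(X)}.
\]
If the first covariate in the training sample exceeds $1-1/\log n$, let $\hat e=1/(8n)$ on $[0,1/n]$ and $\hat e=1/2$ elsewhere. Otherwise let $\hat e\equiv1/2$. This estimator has mean squared error at most $1/n$ and equals $e$ with probability $1-1/\log n$. All the assumptions of JXZZ hold.

Consider the event that $X_1>1-1/\log n$, that exactly one index $i$ has $X_i\le1/n$, and that this index satisfies $i\in\mathcal I_2$, $A_i=1$ and $\eta_i\le-1/2$. For large $n$ its probability is
\[
\frac1{\log n}\cdot\frac{|\mathcal I_2|}{8n}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{50\log n}.
\]
On this event the $i$th score is at most $1-4n$ and every other score is at most $3$. Their sum is negative, so the algorithm selects the policy $0$.
\end{proof}

\end{document}
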